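\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}[1]{\mathbb{S}^{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lsp}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{A Spectral Change-of-Variables Proof of the\\
Burer--Monteiro Guarantees for Product-Cone SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the optimality guarantees of Li, Liu, Ge, and Ye for
Burer--Monteiro factorizations of semidefinite programs with several blocks.
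Their generic landscape theorem says that, for almost every cost, second-order
critical points are optimal once each block is wider than its own
Barvinok--Pataki threshold. Its finite-accuracy counterpart treats approximate
critical points under a random perturbation of the cost. The existing proofs
rely on the dimension of a determinantal variety and on a volume bound for
tubes around singular algebraic sets.

We replace each of these inputs by the derivative of one matrix function.
Writing the dual slack as a cube gives the generic theorem. Stretching the
spectrum near zero gives the finite-accuracy theorem by an ordinary change of
variables, with a smaller failure probability and fewer hypotheses. Letting
the accuracy tend to zero then proves the generic theorem a second time, from
calculus and linear algebra alone.
\end{abstract}

\section{Introduction}

Many semidefinite programs (SDPs) have several positive semidefinite blocks
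coupled by shared affine constraints. Their primal and dual forms are
\begin{equation}
\begin{aligned}
\textbf{(P)}\quad&\min_{X_1,\dots,X_q\succeq0}\ \sum_{c=1}^q\ip{C_c}{X_c}
&&\text{s.t.}\quad\sum_{c=1}^q\A_c(X_c)=b,\\
\textbf{(D)}\quad&\max_{\lambda\in\R^m}\ b^\top\lambda
&&\text{s.t.}\quad S_c(\lambda):=C_c-\A_c^*(\lambda)\succeq0\ \text{ for all }c,
\end{aligned}
\label{eq:sdp}
\end{equation}
where $C_c\in\Sym{n_c}$ is real symmetric and $\A_c:\Sym{n_c}\to\R^m$ is
linear. The Burer--Monteiro (BM) method~\cite{BM03} saves memory by setting
$X_c=F_cF_c^\top$ with $F_c\in\R^{n_c\times k_c}$. The factored problem is
nonconvex, so one must ask which widths $k_c$ exclude spurious second-order
critical points. The answer is expressed through
\[
\tau(k):=\dim\Sym{k}=\frac{k(k+1)}2,\qquad r_c:=\operatorname{rank}\A_c .
\]

For one block and a smooth factored feasible set, Boumal, Voroninski, and
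Bandeira~\cite{BVB} proved that $\tau(k_1)>r_1$ suffices for almost every
cost. Cifuentes~\cite{Cif} gave the simplest earlier proof known to us,
removed the smoothness assumption, and allowed several blocks with a common
threshold. Cifuentes and Moitra~\cite{CM} treated approximate critical points
under a random cost perturbation, following the smoothed analyses
in~\cite{BBJN,PJB}. In their analysis of the solver CARDAL, Li, Liu, Ge, and
Ye~\cite[Theorems~1 and~2]{LLGY} obtained both the generic and the smoothed
guarantee with a separate threshold for each block.

The proofs in~\cite{BVB,Cif,CM,LLGY} have two steps. The first is a rank-one
test going back to~\cite{BM05,JBAS}: if a second-order critical block has
dependent columns, its slack is positive semidefinite. A spurious point must
therefore have a block with
\begin{equation}
\dim\ker\bigl(C_c-\A_c^*(\lambda)\bigr)\ge k_c .
\label{eq:obstruction}
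\end{equation}
The second step excludes \eqref{eq:obstruction}, or its approximate version,
for all multipliers at once. This is where the difficulty lies.

In the exact case, these proofs quote the dimension of the variety of
symmetric matrices of bounded rank, bound the dimension of its sum with a
subspace, and pass from dimension to measure. In the approximate case, they
also need the tube-volume theorem of Basu and Lerario~\cite{BL}. That theorem
approximates a singular variety by smooth complete intersections built from
polar varieties. It then applies a bound of Lotz~\cite{Lotz}, which rests on
Weyl's tube formula and integral geometry. Yet \eqref{eq:obstruction} is only
a statement about eigenvalues. This suggests a question:
\begin{center}
\emph{Can the threshold $\tau(k)$ be read off from a direct matrix
computation,\\ both for exact and for approximate critical points?}
\end{center}

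\paragraph{Contributions.}
We keep the rank-one test and replace the second step.
\begin{itemize}
\item \emph{The generic landscape theorem from a cube.}
Every symmetric matrix is the cube of a symmetric matrix $Y$, and the
derivative of $Y^3$ vanishes when compressed to $\ker Y$. One application of
Sard's theorem then excludes \eqref{eq:obstruction} (Lemma~\ref{lem:cube}).
We never need the dimension, tangent spaces, or charts of a set of low-rank
matrices. This proves the main theorem, \cite[Theorem~1]{LLGY}.

\item \emph{The finite-accuracy theorem from a stretch.}
A function with large slope near zero expands $\tau(k)$ directions at every
matrix with $k$ small eigenvalues, while barely enlarging a ball. Such
matrices must therefore be rare (Lemma~\ref{lem:stretch}). This computation
replaces the tube-volume theorem and proves \cite[Theorem~2]{LLGY}, with
$n_c^3$ improved to $n_c^{5/2}$. It also makes the use of Sard's theorem
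optional.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:theory} states the two theorems and proves the spectral
lemmas. Section~\ref{sec:alm} recovers the remaining theorem of~\cite{LLGY},
on the augmented Lagrangian method (ALM). Section~\ref{sec:conclusion}
discusses scope, and Appendix~\ref{app:proofs} deduces the theorems from the
lemmas. No result of~\cite{LLGY} is assumed.

\section{Optimality Guarantees for Product Cones}
\label{sec:theory}

\subsection{BM formulation and critical pairs}

All norms are Euclidean or Frobenius norms, and tuples carry the direct-sum
inner product. We extend $\A_c$ to nonsymmetric matrices by
$\A_c(Z):=\A_c((Z+Z^\top)/2)$, which preserves its operator norm. For positive
widths $k_1,\dots,k_q$ and $F=(F_c)_c$, the BM problem is
\[
\min_F\ g(F):=\sum_c\ip{C_c}{F_cF_c^\top}
\quad\text{s.t.}\quad
h(F):=\sum_c\A_c(F_cF_c^\top)-b=0 .
\]
The constraint map has derivative $Dh(F)[U]=2\sum_c\A_c(U_cF_c^\top)$.

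\begin{definition}[Second-order critical pair]
\label{def:critical}
A pair $(F,\lambda)$ is \emph{second-order critical} if $h(F)=0$,
$S_c(\lambda)F_c=0$ for all $c$, and
\begin{equation}
\sum_c\ip{U_c}{S_c(\lambda)U_c}\ge0\qquad\text{for all }U\in\ker Dh(F).
\label{eq:curvature}
\end{equation}
\end{definition}

The second-order critical points of~\cite{LLGY} are the factors that satisfy
this definition with one particular multiplier, the least-squares multiplier
$\mu(F)$ recalled in Section~\ref{sec:alm}. That paper also assumes that $Dh$
has constant rank near the feasible set. As in~\cite{Cif}, we allow any
multiplier and make no regularity assumption in this section.

\subsection{Generic landscape by cubing}

\begin{theorem}[Generic landscape; {\cite[Theorem~1]{LLGY}}]
\label{thm:generic}
Assume that each block satisfies
\begin{equation}
k_c\ge n_c\qquad\text{or}\qquad\tau(k_c)>r_c .
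\label{eq:rank}
\end{equation}
There is a Lebesgue null set $\mathcal N\subset\prod_c\Sym{n_c}$ such that,
whenever $(C_c)_c\notin\mathcal N$ and $(F,\lambda)$ is second-order critical,
the tuple $(F_cF_c^\top)_c$ solves \textup{(P)}. The set $\mathcal N$ is empty
when $k_c\ge n_c$ for all $c$.
\end{theorem}

Apart from the rank-one test, the proof consists of the next lemma. We use
Sard's theorem~\cite{Sard} in its textbook form: for a $C^\infty$ map between
Euclidean spaces, almost every point of the target is a \emph{regular value},
meaning that the derivative is surjective at each of its preimages.

\begin{lemma}[Nullity along a generic affine space]
\label{lem:cube}
Let $\Lsp\subseteq\Sym n$ be a linear subspace. For almost every
$C\in\Sym n$,
\[
\tau\bigl(\dim\ker(C-M)\bigr)\le\dim\Lsp\qquad\text{for all }M\in\Lsp .
\]
\end{lemma}

\begin{proof}
Let $C$ be a regular value of the map $(Y,M)\mapsto Y^3+M$ from
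$\Sym n\times\Lsp$ to $\Sym n$. Given $M\in\Lsp$, let $Y$ be the symmetric
cube root of $C-M$. Let the columns of $Q\in\R^{n\times d}$ be an orthonormal
basis of $\ker Y=\ker(C-M)$. By regularity, for every $Z\in\Sym d$ there are
$H\in\Sym n$ and $N\in\Lsp$ with
\[
HY^2+YHY+Y^2H+N=QZQ^\top .
\]
Since $YQ=0$, this gives $Q^\top NQ=Z$. Thus $N\mapsto Q^\top NQ$ maps $\Lsp$
onto $\Sym d$, and $\tau(d)\le\dim\Lsp$.
\end{proof}

The statement of Lemma~\ref{lem:cube} is known; it is obtained by dimension
counting in the proof of \cite[Lemma~3.3]{BVB}. Surjectivity of
$N\mapsto Q^\top NQ$ is the nondegeneracy, or transversality, condition
of~\cite{AHO,Shapiro}. Its genericity is classically obtained from
transversality to the manifolds of fixed-rank matrices, which also rests on
Sard's theorem. The point of the cube is that those manifolds are no longer
needed.

\subsection{Finite accuracy by spectral stretching}

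We use the approximately feasible, approximately critical (AFAC) pairs
of~\cite{CM}, in the block form of~\cite{LLGY}.

\begin{definition}[AFAC pair]
Let $\epsilon=(\epsilon_0,\epsilon_1,\epsilon_2)\in\R_+^3$ and $\gamma>0$.
A pair $(F,\lambda)$ is \emph{$(\epsilon,\gamma)$-AFAC} if
$\|h(F)\|\le\epsilon_0$, $\|(S_c(\lambda)F_c)_c\|\le\epsilon_1$, and
\begin{equation}
\|U\|=1,\quad\Bigl\|\sum_c\A_c(U_cF_c^\top)\Bigr\|\le\gamma
\quad\Longrightarrow\quad
\sum_c\ip{U_c}{S_c(\lambda)U_c}\ge-\epsilon_2 .
\label{eq:afac}
\end{equation}
\end{definition}

\begin{theorem}[Finite accuracy under cost smoothing]
\label{thm:smoothed}
Fix the widths, $\epsilon\in\R_+^3$, and $\gamma,R_F,R_\lambda>0$. Let $a_c$
be the operator norm of $\A_c$, and put
\[
\mathcal J:=\{c:k_c\le n_c,\ a_c>0\},\qquad
\delta_c:=\epsilon_1a_c/\gamma,\qquad\kappa_c:=R_\lambda a_c .
\]
For each $c\in\mathcal J$, assume that $\delta_c>0$ and that $C_c$ is uniform
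on a ball of radius $\sigma_c>0$ in $\Sym{n_c}$ with an arbitrary fixed
center. Set
\begin{equation}
p_c:=4\Bigl(1+\frac{\kappa_c}{\delta_c}\Bigr)^{r_c}
\Bigl(\frac{4n_c^{5/2}\delta_c}{\sigma_c}\Bigr)^{\tau(k_c)} .
\label{eq:pc}
\end{equation}
Outside an event of probability at most $\sum_{c\in\mathcal J}p_c$, all
$(\epsilon,\gamma)$-AFAC pairs with $\|F\|\le R_F$ and
$\|\lambda\|\le R_\lambda$ satisfy, for $X_c:=F_cF_c^\top\succeq0$,
\begin{equation}
\Bigl\|\sum_c\A_c(X_c)-b\Bigr\|\le\epsilon_0,\qquad
\|(S_c(\lambda)X_c)_c\|\le R_F\epsilon_1,\qquad
S_c(\lambda)\succeq-\epsilon_2I\ \text{ for all }c .
\label{eq:kkt}
\end{equation}
\end{theorem}

Theorem~2 of~\cite{LLGY} has the same conclusion. It additionally assumes
independent costs, $\tau(k_c)>r_c$, $\delta_c\le\kappa_c$, and
$\delta_c<\sigma_c/(4n_c^3)$, and its failure bound for block $c$ is
\[
\tilde p_c=4\mathrm e\,(3\kappa_c/\delta_c)^{r_c}
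(4n_c^3\delta_c/\sigma_c)^{\tau(k_c)} .
\]
When $\delta_c\le\kappa_c$, we have
$p_c\le\mathrm e^{-1}(2/3)^{r_c}n_c^{-\tau(k_c)/2}\,\tilde p_c$. Hence
Theorem~\ref{thm:smoothed} contains that result.

For $S\in\Sym n$ and $1\le k\le n$, let $s_k(S)$ be the $k$th smallest
absolute value of an eigenvalue, counted with multiplicity. The min--max
principle for $S^2$ gives
\begin{equation}
s_k(S)=\min_{\dim V=k}\ \max_{v\in V,\ \|v\|=1}\|Sv\|,
\qquad\text{and hence}\qquad
|s_k(S)-s_k(S')|\le\|S-S'\| .
\label{eq:minmax}
\end{equation}

\begin{lemma}[Small eigenvalues are rare]
\label{lem:stretch}
If $S$ is uniform on a ball $B\subset\Sym n$ of radius $\sigma>0$, then for
every $\eta>0$,
\[
\Pr\bigl[s_k(S)\le\eta\bigr]\le4\bigl(2n^{5/2}\eta/\sigma\bigr)^{\tau(k)} .
\]
\end{lemma}

\begin{proof}
Put $L:=\sigma/(2n^{5/2}\eta)$ and consider the entire function
\[
f(x):=x+L\int_0^x\mathrm e^{1-t^2/\eta^2}\,dt .
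\]
It has $f'\ge1$ on $\R$ and $f'\ge L$ on $[-\eta,\eta]$. For real $x$, it
satisfies $|f(x)-x|\le\frac12\mathrm e\sqrt\pi L\eta\le\frac52L\eta$.

The matrix function $S\mapsto f(S)$ is smooth, being a convergent power
series. It is injective, since applying $f^{-1}$ to the eigenvalues undoes
it. It moves each matrix by at most $\frac52\sqrt nL\eta=5\sigma/(4n^2)$.
As $\dim\Sym n\le n^2$,
\[
\vol f(B)\le\Bigl(1+\frac5{4n^2}\Bigr)^{n^2}\vol B
\le\mathrm e^{5/4}\vol B\le4\vol B .
\]

In an orthonormal eigenbasis of $S$, with eigenvalues $x_1,\dots,x_n$, the
derivative acts entrywise:
\begin{equation}
\bigl(Df(S)[H]\bigr)_{ij}=H_{ij}\int_0^1f'\bigl(tx_i+(1-t)x_j\bigr)\,dt .
\label{eq:derivative}
\end{equation}
Indeed, for a monomial $x^p$ both sides equal
$H_{ij}\sum_{l=0}^{p-1}x_i^lx_j^{p-1-l}$, and the series of $f$ may be
differentiated term by term. So $\det Df(S)$ is the product of these average
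slopes over $i\le j$. Every factor is at least $1$. If $k$ eigenvalues lie in
$[-\eta,\eta]$, then $\tau(k)$ of the factors are at least $L$. By change of
variables,
\[
L^{\tau(k)}\vol\{S\in B:s_k(S)\le\eta\}
\le\int_B\det Df(S)\,dS=\vol f(B)\le4\vol B .\qedhere
\]
\end{proof}

Identity~\eqref{eq:derivative} is the Daleckii--Krein formula
\cite[Section~V.3]{Bhatia}. Bounds of the type in Lemma~\ref{lem:stretch} are
called Wegner or Minami estimates; see \cite[Theorem~2]{APSSS} for Gaussian
perturbations, with exponent $k$. Showing that a set is small by expanding it
inside a slightly larger domain is a familiar device. Tang and
Lim~\cite[Section~4]{TL} use a discrete form of it for SDP feasibility.

The bound becomes uniform in the multiplier if we guess the multiplier at
random. This is an averaged form of the net argument in~\cite{CM}.

\begin{lemma}[Uniformity over a subspace]
\label{lem:uniform}
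Let $\Lsp\subseteq\Sym n$ be a subspace of dimension $r$, let
$\kappa,\delta>0$, and let $C$ be uniform on a ball of radius $\sigma>0$ in
$\Sym n$. Let $E$ be the event that $s_k(C-M)\le\delta$ for some $M\in\Lsp$
with $\|M\|\le\kappa$. Then
\[
\Pr[E]\le4(1+\kappa/\delta)^r\bigl(4n^{5/2}\delta/\sigma\bigr)^{\tau(k)} .
\]
\end{lemma}

\begin{proof}
By compactness, $E$ is a closed condition on $C$. Independently of $C$, draw
$M'$ uniformly from the ball of radius $\kappa+\delta$ about $0$ in $\Lsp$.
Given $C$ with a witness $M$ for $E$, we have $\|M'-M\|\le\delta$ with
probability $(1+\kappa/\delta)^{-r}$. In that case $s_k(C-M')\le2\delta$ by
\eqref{eq:minmax}. Hence
\[
(1+\kappa/\delta)^{-r}\Pr[E]\le\Pr\bigl[s_k(C-M')\le2\delta\bigr].
\]
Condition on $M'$ and apply Lemma~\ref{lem:stretch} with $\eta=2\delta$.
\end{proof}

\begin{remark}[Sard's theorem is optional]
Suppose $\tau(k)>r$, and let $\delta\downarrow0$ in Lemma~\ref{lem:uniform}.
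Almost no $C$ in the ball then has $\dim\ker(C-M)\ge k$ for some $M\in\Lsp$
with $\|M\|\le\kappa$. A countable union over $k$, integer $\kappa$, and balls
of integer radius about $0$ gives Lemma~\ref{lem:cube}. The single Jacobian
computation in Lemma~\ref{lem:stretch} therefore supports both theorems.
\end{remark}

\section{Fixed-Rank ALM Convergence}
\label{sec:alm}

Theorem~\ref{thm:generic} is applied in~\cite{LLGY} to the iterates of an ALM
at fixed widths. We include this consequence for completeness. Define
\[
\Phi_{\rho,y}(F):=g(F)-\ip y{h(F)}+\frac\rho2\|h(F)\|^2,\qquad
\B_F\nu:=(\A_c^*(\nu)F_c)_c .
\]
Then $Dh(F)=2\B_F^*$. The multiplier $\mu(F)$ is the minimum-norm
least-squares solution of $\B_F\mu=(C_cF_c)_c$.

\begin{assumption}[ALM iterates]
\label{ass:alm}
Let $\rho_0>0$ and $0<\theta<1<\beta$.
\begin{enumerate}
\item[(A1)] The factors $F^\ell$ and multipliers $y^\ell$ are bounded.
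\item[(A2)] The rank of $Dh$ is constant on an open set containing $\{h=0\}$.
\item[(A3)] At $F^{\ell+1}$, the function $\Phi_{\rho_\ell,y^\ell}$ has
gradient norm at most $\omega_\ell$ and Hessian $\succeq-\zeta_\ell I$, where
$\omega_\ell,\zeta_\ell\to0$.
\item[(A4)] We have $y^{\ell+1}=y^\ell-\rho_\ell h(F^{\ell+1})$. The penalty
is $\rho_{\ell+1}=\rho_\ell$ if $\|h(F^{\ell+1})\|\le\theta\|h(F^\ell)\|$,
and $\rho_{\ell+1}=\beta\rho_\ell$ otherwise.
\end{enumerate}
\end{assumption}

All of these conditions hold under \cite[Assumption~2]{LLGY}.

\begin{theorem}[Limits of the ALM; {\cite[Theorem~3]{LLGY}}]
\label{thm:alm}
Under Assumption~\ref{ass:alm}, the pair $(F,\mu(F))$ is second-order critical
for each accumulation point $F$ of $(F^\ell)$. Suppose also that
\eqref{eq:rank} holds and $(C_c)_c\notin\mathcal N$. Then each such $F$ yields
a solution of \textup{(P)}, the values $g(F^\ell)$ tend to the optimal value,
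and the distance from $(F_c^\ell(F_c^\ell)^\top)_c$ to the solution set tends
to zero.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

In both arguments, $\tau(k)$ counts the entries of a symmetric $k\times k$
block on which the derivative of a matrix function is exceptional. The
derivative of the cube annihilates that block, so the multipliers must span
it. The derivative of the stretch magnifies it, so matrices with $k$ small
eigenvalues occupy little volume. These computations take the place of the
real algebraic geometry in the earlier proofs. We have not found either
substitution in the literature on the BM method.

\paragraph{Limitations.}
Theorems~\ref{thm:generic} and~\ref{thm:alm} are known results, and we do not
lower their rank thresholds. The earlier proof of Theorem~\ref{thm:generic} is
already brief once its dimension-theoretic inputs are granted, so the saving
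there is in prerequisites. The larger saving is in
Theorem~\ref{thm:smoothed}. We do not claim that the power $n_c^{5/2}$ in
\eqref{eq:pc} is optimal.

\appendix
\section{Additional Proofs}
\label{app:proofs}

The first two proofs use the rank-one test of~\cite{BM05,JBAS}, whose
approximate form appears in~\cite{BBJN,PJB,CM}. Fix a block $c$ and unit
vectors $u\in\R^{n_c}$ and $z\in\R^{k_c}$. Let $U_c=uz^\top$, with all other
blocks of $U$ zero. Then
\begin{equation}
\|U\|=1,\qquad
\sum_j\A_j(U_jF_j^\top)=\A_c\bigl(u(F_cz)^\top\bigr),\qquad
\sum_j\ip{U_j}{S_j(\lambda)U_j}=u^\top S_c(\lambda)u .
\label{eq:test}
\end{equation}

\subsection{Generic landscape}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\mathcal N$ consist of the costs for which \eqref{eq:obstruction} holds
for some $\lambda$ and some block with $k_c<n_c$. Such a block has
$\tau(k_c)>r_c$, so $\mathcal N$ is null by Lemma~\ref{lem:cube}, applied to
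$\Lsp=\operatorname{Im}\A_c^*$. If there is no such block, $\mathcal N$ is
empty.

Take a cost outside $\mathcal N$, a second-order critical pair $(F,\lambda)$,
and a block $c$. If the columns of $F_c$ are independent, then
$S_c(\lambda)F_c=0$ gives \eqref{eq:obstruction}. This forces $k_c\ge n_c$,
and so $S_c(\lambda)=0$. Otherwise $F_cz=0$ for a unit vector $z$, and
\eqref{eq:test} and \eqref{eq:curvature} give $u^\top S_c(\lambda)u\ge0$ for
all $u$. In either case $S_c(\lambda)\succeq0$. Every feasible tuple $(X'_c)_c$
therefore satisfies
\[
\sum_c\ip{C_c}{X'_c-F_cF_c^\top}
=\sum_c\ip{S_c(\lambda)}{X'_c-F_cF_c^\top}
=\sum_c\ip{S_c(\lambda)}{X'_c}\ge0 .\qedhere
\]
\end{proof}

\subsection{Finite accuracy and smoothing}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
For $c\in\mathcal J$, let $E_c$ be the event of Lemma~\ref{lem:uniform} for
$C_c$, with $\Lsp=\operatorname{Im}\A_c^*$ and parameters
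$k_c,\kappa_c,\delta_c,\sigma_c$. Then $\Pr[E_c]\le p_c$. It suffices to show
that some $E_c$ occurs if an AFAC pair within the stated norm bounds violates
\eqref{eq:kkt}.

The first inequality in \eqref{eq:kkt} holds by definition. The second follows
from $\|S_c(\lambda)X_c\|\le R_F\|S_c(\lambda)F_c\|$. So there must be a block
$c$ and a unit vector $u$ with $u^\top S_c(\lambda)u<-\epsilon_2$. By
\eqref{eq:test} and \eqref{eq:afac}, every unit $z\in\R^{k_c}$ then satisfies
\[
\gamma<\bigl\|\A_c\bigl(u(F_cz)^\top\bigr)\bigr\|\le a_c\|F_cz\| .
\]
Thus $a_c>0$ and $F_c$ is injective, so $c\in\mathcal J$. The same inequality
gives
\[
\|S_c(\lambda)F_cz\|\le\epsilon_1\le\delta_c\|F_cz\| .
\]
Taking $V=\operatorname{Im}F_c$ in \eqref{eq:minmax} yields
$s_{k_c}(C_c-\A_c^*(\lambda))\le\delta_c$. Since
$\|\A_c^*(\lambda)\|\le\kappa_c$, the event $E_c$ occurs.
\end{proof}

\subsection{ALM limits}

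The limiting argument follows~\cite{LLGY}. We change only the passage to
$\mu(F)$, where a straight line replaces a curve on the feasible manifold.

\begin{proof}[Proof of Theorem~\ref{thm:alm}]
If $\rho_\ell$ is eventually constant, the residuals eventually contract by
the factor $\theta$. Otherwise $\rho_\ell\to\infty$, and
$h(F^{\ell+1})=(y^\ell-y^{\ell+1})/\rho_\ell$ has a bounded numerator. In both
cases $h(F^\ell)\to0$.

Given an accumulation point $F$, choose a subsequence along which
$(F^{\ell+1},y^{\ell+1})\to(F,y)$. Then $h(F)=0$. At $F^{\ell+1}$, the
gradient and the Hessian form of $\Phi_{\rho_\ell,y^\ell}$ are
\[
\bigl(2S_c(y^{\ell+1})F_c^{\ell+1}\bigr)_c
\qquad\text{and}\qquad
W\mapsto2\sum_c\ip{W_c}{S_c(y^{\ell+1})W_c}
+\rho_\ell\|Dh(F^{\ell+1})[W]\|^2 .
\]
The gradient bound gives $S_c(y)F_c=0$. By (A2), the orthogonal projector
$P_G$ onto $\ker Dh(G)=\ker\B_G^*$ is continuous in $G$ near $F$. For
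$U\in\ker Dh(F)$, evaluate the Hessian form at $W=P_{F^{\ell+1}}U$. The
penalty term vanishes and $W\to U$, so (A3) gives \eqref{eq:curvature} with
$\lambda=y$. Thus $(F,y)$ is second-order critical.

The system defining $\mu(F)$ has the exact solution $y$. Hence
$\nu:=y-\mu(F)$ satisfies $\B_F\nu=0$, and $S_c(\mu(F))F_c=0$. Since $\B_G$
is linear in $G$, each $U\in\ker Dh(F)$ satisfies
\[
0=\ip{P_{F+tU}U}{\B_{F+tU}\nu}=t\,\ip{P_{F+tU}U}{\B_U\nu} .
\]
Dividing by $t$ and letting $t\to0$ gives $\sum_c\ip{U_c}{\A_c^*(\nu)U_c}=0$.
So \eqref{eq:curvature} also holds with $\lambda=\mu(F)$.

Under the additional hypotheses, Theorem~\ref{thm:generic} shows that every
accumulation point yields a solution of (P). By (A1), every subsequence of
$(F^\ell)$ has a further subsequence converging to such a point. The two
convergence claims follow by continuity.
\end{proof}

\end{document}
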